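\documentclass[aps,prx,10pt,twocolumn,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PG}{\mathcal{P}}
\newcommand{\st}{\mathord{\ast}}

\begin{document}

\title{On the Optimal Linear Contraction Order of Tree Tensor Networks without Outer Products: All Roots at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Stoian, Milbradt, and Mendl showed that a cheapest \emph{linear} contraction order without outer products of a \emph{tree} network of $n$ tensors can be found with $\mathcal{O}(n^2)$ arithmetic operations. Their method roots the tree at each tensor, interleaves and normalizes the orders of subtrees, and relies on a rerooting technique from database join ordering for the quadratic bound. We give a short, self-contained proof of the same result that needs none of these procedures. We keep a list for each tensor and each oriented edge, and repeat one rule: remove the edge list of least score and append it to every list it can continue. A single classical exchange argument shows that this loop produces an optimal order for every root. The quadratic bound holds because there are $3n-2$ lists, which only grow and never have more than $n$ entries.
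\end{abstract}

\maketitle


\section{Introduction}\label{sec:introduction}

Tensor networks are a standard tool for describing quantum many-body states~\cite{schollwoeck} and for simulating quantum circuits~\cite{markov_shi}. A network is evaluated by contracting its tensors two at a time, and the amount of arithmetic can vary enormously with the order of these contractions. Minimizing it is NP-hard~\cite{lam}, even on trees if arbitrary pairs of tensors may be contracted~\cite{xu}.

Stoian, Milbradt, and Mendl~\cite{smm} identified a tractable case: the network is a \emph{tree}, and the order is \emph{linear} and free of outer products, so that one running tensor absorbs its neighbors one by one. This paper gives a simpler proof of their result, including its quadratic running time.

\textbf{Prior Work.} The proof in Ref.~\cite{smm} has three layers. First, the cost is shown to have the adjacent sequence interchange (ASI) property of Monma and Sidney~\cite{monma_sidney}, for a pair-valued score whose transitivity is checked separately. Second, following Ibaraki and Kameda~\cite{ik}, each rooting of the tree is solved from the leaves upward. The orders of subtrees are interleaved by score, and conflicts between score and precedence are repaired by a normalization procedure, which has its own theorem. The resulting algorithm, \texttt{TensorIKKBZ}, takes $\mathcal{O}(n^2\log n)$ time. Third, the bound is lowered to $\mathcal{O}(n^2)$ by appeal to Krishnamurthy et al.~\cite{kbz}, who reuse the solution for one root when passing to an adjacent root.

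For a \emph{fixed} root, scheduling theory offers a shorter route through the second layer: a job of best score may be placed directly behind its parent, and the two may then be merged. This idea goes back to Horn~\cite{horn} and to Adolphson and Hu~\cite{adolphson_hu}; Garey~\cite{garey} gave merging rules for multiplicative costs. It is the simplest earlier argument we know. Repeated for all $n$ roots, however, it takes cubic time as it stands and $\mathcal{O}(n^2\log n)$ time with priority queues, so it does not replace the third layer. Closest in spirit to our approach is Tsitsiklis' proof of the Gittins index theorem~\cite{tsitsiklis}, which eliminates a best state by folding it into all states that lead to it, whatever the initial state may be.

\textbf{Contribution.} We observe that the merging argument does not need a root. Applied to the oriented edges of the unrooted tree, it solves all $n$ rooted problems in one loop, using $\mathcal{O}(n^2)$ arithmetic operations and plain arrays (Sec.~\ref{sec:algorithm}). Interleaving, normalization, priority queues, and rerooting all disappear. Open legs, legs of size one, and tied scores need no special treatment, and no external result is used.

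The score and the exchange are taken from the works above, and for one prescribed root our argument reduces to the classical one. The simplification is that the full quadratic-time theorem now requires just one more case, in which nothing changes.


\section{Background}\label{sec:background}

A tree tensor network consists of $n$ tensors, which we identify with the vertices of a tree. Adjacent tensors $u$ and $v$ share a leg of size $d_{uv}\geq 1$. Tensors may also have open legs. The \emph{size} $s_v$ of a tensor $v$ is the product of the sizes of all its legs, open ones included. The input is the tree together with the integers $s_v$ and $d_{uv}$.

\subsection{Contraction Order}

As in Ref.~\cite{smm}, we exclude outer products. A \emph{linear order}, or simply an \emph{order}, is thus a permutation of the tensors in which every tensor but the first is adjacent to an earlier one. The first tensor is the \emph{root}. It serves as the initial running tensor, which then absorbs the others in turn.

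\subsection{Contraction Cost}

Contracting two tensors costs the product of the sizes of their legs, with shared legs counted once. The cost $\C$ of an order is the total cost of its $n-1$ contractions.

The tensors absorbed so far form a subtree, so the next tensor $v$ has exactly one neighbor $u$ among them. If the running tensor has size $m$, then absorbing $v$ gives
\begin{equation}\label{eq:absorb}
\text{cost}= m\,\frac{s_v}{d_{uv}},
\qquad
\text{new size}= m\,\frac{s_v}{d_{uv}^{2}}.
\end{equation}
Both factors depend only on the oriented edge from $u$ to $v$. In particular, they do not depend on the root.


\section{Algorithm}\label{sec:algorithm}

We first describe precedence and cost in a way that is common to all roots, and then state the algorithm.

\subsection{Precedence Constraints}\label{subsec:precedence}

\begin{definition}[Steps]
For each tensor $v$ there is a \emph{start step} $\st v$, read ``begin with $v$''. For each ordered pair of adjacent tensors $u,v$ there is an \emph{edge step} $uv$, read ``absorb $v$ through its leg to $u$''. A step $tu$, where $t$ may be $\st$, \emph{enables} the edge steps $uv$ with $v\neq t$.
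\end{definition}

There are $n$ start steps and $2n-2$ edge steps. For a root $r$, let $\PG_r$ consist of $\st r$ and the $n-1$ edge steps pointing away from $r$. This set contains exactly one step into each tensor $u$, and that step enables precisely the steps from $u$ to its children. Hence:
\begin{itemize}
\item[(P1)] Steps in $\PG_r$ enable only steps in $\PG_r$.
\item[(P2)] Every edge step in $\PG_r$ is enabled by exactly one step in $\PG_r$.
\end{itemize}
A permutation beginning with $r$ is an order if and only if every other tensor comes after its parent. We replace each tensor by the step of $\PG_r$ into it. The orders with root $r$ then become \emph{the arrangements of $\PG_r$ in which every edge step is enabled by an earlier step}. Each of them begins with $\st r$.

\subsection{Adjacent Sequence Interchange Property}\label{subsec:asi}

We assign to each step a cost factor $c$ and a growth factor $g$:
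\begin{equation}\label{eq:factors}
\begin{aligned}
c(\st v)&=0, & g(\st v)&=s_v,\\
c(uv)&=s_v/d_{uv}, &\quad g(uv)&=s_v/d_{uv}^2.
\end{aligned}
\end{equation}
For any sequence of steps $S=a_1\cdots a_k$, put
\[
g(S)=\prod_{i=1}^{k} g(a_i),
\qquad
c(S)=\sum_{i=1}^{k} g(a_1\cdots a_{i-1})\,c(a_i).
\]
By Eq.~\eqref{eq:absorb}, $\C(S)=c(S)$ whenever $S$ is an order. The definitions also give
\begin{equation}\label{eq:concat}
\begin{aligned}
g(UV)&=g(U)\,g(V),\\
c(UV)&=c(U)+g(U)\,c(V).
\end{aligned}
\end{equation}
A non-empty sequence $U$ of edge steps has $c(U)>0$, and we define its \emph{score} as the number
\[
\rho(U)=\frac{g(U)-1}{c(U)}.
\]
This is the rank used in join ordering~\cite{ik}. Here it measures the change in the size of the running tensor per multiplication spent on $U$.

\begin{theorem}\label{theorem:asi}
Let $A,B$ be sequences of steps, and let $U,V$ be non-empty sequences of edge steps. Then
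\[
c(AUVB)\leq c(AVUB)\iff\rho(U)\leq\rho(V).
\]
\end{theorem}

The proof is in Appendix~\ref{appendix:asi}. Appendix~\ref{appendix:score} translates the statement into that of Ref.~\cite[Thm.~1]{smm}.

\subsection{\texttt{AllRoots}}\label{subsec:allroots}

\subsubsection{Pseudocode}

Alg.~\ref{algo:allroots} keeps one list of steps $L_a$ for each step $a$. We call $L_a$ an \emph{edge list} if $a$ is an edge step. Each pass through the loop is a \emph{round}, and ties are broken arbitrarily. A complete run is shown in Appendix~\ref{appendix:example}.

\begin{algorithm}
\caption{\texttt{AllRoots}}\label{algo:allroots}
\begin{algorithmic}[1]
\STATE $L_a\leftarrow(a)$ for every step $a$
\WHILE{an edge list remains}
  \STATE Remove an edge list $L_a$ of least score
  \STATE Append a copy of $L_a$ to every remaining list that contains a step enabling $a$
\ENDWHILE
\RETURN a list $L_{\st r}$ with the least value of $c$
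\end{algorithmic}
\end{algorithm}

The following property holds after line~1 and is preserved by line~4:
\begin{itemize}
\item[(P3)] The list $L_a$ begins with $a$, and each of its later steps is enabled by an earlier step of $L_a$.
\end{itemize}
Since start steps are never enabled, edge lists consist of edge steps, and so their scores are defined.

\begin{theorem}\label{theorem:invariant}
For every tensor $r$ and after any number of rounds, the remaining lists $L_a$ with $a\in\PG_r$ can be concatenated, each used once, into a cheapest order with root $r$.
\end{theorem}

The proof is in Appendix~\ref{appendix:invariant}. After the last round, the only such list is $L_{\st r}$, which is therefore itself a cheapest order with root $r$. Hence line~6 returns a cheapest order overall.

\subsubsection{Time Complexity}

Every step lies in some $\PG_r$, so by Thm.~\ref{theorem:invariant} every list is part of an order. It thus contains at most one step into each tensor. With each list we store its values $c$ and $g$, and an array of length $n$ that records its step into each tensor, if there is one.

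One lookup at position $u$ decides whether a list contains a step enabling $uv$. After an append, Eq.~\eqref{eq:concat} updates $c$ and $g$ with $\mathcal{O}(1)$ operations. The least score is found by a scan. Apart from copying, each of the $2n-2$ rounds therefore takes $\mathcal{O}(n)$ operations. Copying, with the array updates, takes $\mathcal{O}(n^2)$ operations in total, because each of the $3n-2$ lists only grows and never exceeds length~$n$. We have obtained the main result of Ref.~\cite{smm}:

\begin{theorem}\label{theorem:main}
For a tree network of $n$ tensors, possibly with open legs, \texttt{AllRoots} finds a linear order of minimum cost $\C$ among those without outer products, using $\mathcal{O}(n^2)$ arithmetic operations and comparisons. The same run finds a cheapest such order for each of the $n$ roots.
\end{theorem}

The running time is also polynomial in the bit model. By (P3), the steps of an edge list $L_{uv}$ can be carried out starting from a vector of size $d_{uv}$ put in place of $u$. Then $d_{uv}\,c(L_{uv})$ is the cost and $d_{uv}\,g(L_{uv})$ is the final size. Both are integers no larger than $nD$, where $D$ is the product of all leg sizes. The same holds for $c(L_{\st r})$ and $g(L_{\st r})$. Hence integers of $\mathcal{O}(1+\log(nD))$ bits suffice.


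\section{Query Optimization}\label{sec:query}

The proofs of Thms.~\ref{theorem:asi} and~\ref{theorem:invariant} use only that $g$ is positive on all steps and that $c$ is positive on edge steps. They therefore also cover the join ordering problem from which Ref.~\cite{smm} started. Consider a tree query with table cardinalities $|R_v|>0$ and join selectivities $f_{uv}>0$, and replace Eq.~\eqref{eq:factors} by
\begin{gather*}
c(\st v)=0,\qquad g(\st v)=|R_v|,\\
c(uv)=g(uv)=f_{uv}\,|R_v|.
\end{gather*}
Under the usual assumption that selectivities multiply, $c$ is the sum of the cardinalities of all join results. \texttt{AllRoots} minimizes it over left-deep plans without cross products, within the quadratic bound of Krishnamurthy et al.~\cite{kbz}.


\section{Conclusion}\label{sec:conclusion}

One greedy loop finds optimal linear contraction orders without outer products for all roots of a tree tensor network, in quadratically many arithmetic operations. Its analysis consists of one identity, one exchange, and a count of list entries. The algorithm differs from \texttt{TensorIKKBZ} but has the same optimality guarantee for every root. Its $n$ orders can thus also seed the linearized dynamic programming heuristic for general orders~\cite{neumann_radke,smm}.

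\textbf{Future Work.} The quadratic bound cannot be improved if all $n$ orders are written out, since they have $n^2$ entries in total. It would be interesting to know whether an equally short argument gives a subquadratic bound when only the best order is wanted.


\clearpage
\appendix
\onecolumngrid

\section{Proofs}

\subsection{Theorem~\ref{theorem:asi}}\label{appendix:asi}

\begin{proof}
By Eq.~\eqref{eq:concat}, $c(AXB)=c(A)+g(A)c(X)+g(A)g(X)c(B)$. Since $g(UV)=g(VU)$, only the middle term distinguishes $X=UV$ from $X=VU$. Therefore
\begin{align*}
c(AUVB)-c(AVUB)
&=g(A)\bigl[(g(U)-1)\,c(V)-(g(V)-1)\,c(U)\bigr]\\
&=g(A)\,c(U)\,c(V)\,\bigl[\rho(U)-\rho(V)\bigr],
\end{align*}
and $g(A)\,c(U)\,c(V)>0$.
\end{proof}

\subsection{Theorem~\ref{theorem:invariant}}\label{appendix:invariant}

\begin{proof}
Fix $r$, and call the remaining lists $L_b$ with $b\in\PG_r$ \emph{pieces}. Initially the pieces are the single steps of $\PG_r$, so the claim holds. Suppose that the pieces can be concatenated into a cheapest order $S$ with root $r$, and that the next round removes $V=L_a$.

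\medskip\noindent
\textbf{Case} $a\notin\PG_r$: The list $V$ is not a piece, and by (P1) no step of $S$ enables $a$. No piece is removed or changed.

\medskip\noindent
\textbf{Case} $a\in\PG_r$: The list $V$ is a piece. By (P2), exactly one step of $S$ enables $a$. This step precedes $a$, the first step of $V$, so it lies in a piece $U$ before $V$. The round thus replaces the two pieces $U$ and $V$ by $UV$ and leaves the other pieces unchanged. Let $W_1,\ldots,W_k$, with $k\geq0$, be the pieces between $U$ and $V$, and move $V$ in front of them:
\[
S=A\,U\,W_1\cdots W_k\,V\,B
\qquad\longrightarrow\qquad
S'=A\,U\,V\,W_1\cdots W_k\,B.
\]
Then $S'$ is a concatenation of the new pieces. It is an order: $a$ is enabled by a step of $U$, the other steps of $V$ are enabled within $V$ by (P3), and every step outside $V$ is still preceded by all the steps that preceded it in $S$. Finally, each $W_i$ is an edge list, because the only start step of $S$ is its first step. So $\rho(V)\leq\rho(W_i)$ by the choice of $V$. By Thm.~\ref{theorem:asi}, moving $V$ past $W_k,\ldots,W_1$ in turn never increases $c$. Hence $S'$ is also a cheapest order with root $r$.
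\end{proof}


\section{The Pair-Valued Score}\label{appendix:score}

This appendix is not needed for Thm.~\ref{theorem:main}. It shows that Thm.~\ref{theorem:asi} gives the ASI property with the exact score of Ref.~\cite{smm}. Fix a root. For a non-empty sequence $S$ avoiding the root, let $|e_S|$ be the size of the leg from its first tensor to the parent of that tensor. Ref.~\cite[Eqs.~(5) and~(6)]{smm} assigns to $S$ a cost $\C(S)$ and a capped size $\overline{\#}S$. They equal $s_v$ and $s_v/|e_S|$ when $S$ is a single tensor $v$, and they satisfy
\[
\C(UV)=\C(U)+\frac{\overline{\#}U}{|e_V|}\,\C(V),
\qquad
\overline{\#}(UV)=\frac{\overline{\#}U\;\overline{\#}V}{|e_V|}.
\]
After division by the size of the leading leg, these rules become Eqs.~\eqref{eq:factors} and~\eqref{eq:concat}. So $\C(S)=|e_S|\,c(S)$ and $\overline{\#}S=|e_S|\,g(S)$, and the score of Ref.~\cite[Thm.~1]{smm} is
\[
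\sigma(S)=\bigl(\C(S),\;|e_S|-\overline{\#}S\bigr)=|e_S|\,c(S)\cdot\bigl(1,\,-\rho(S)\bigr).
\]
The comparison used there, $\sigma_1(U)\sigma_2(V)\leq\sigma_2(U)\sigma_1(V)$, is therefore equivalent to $\rho(U)\leq\rho(V)$, and in particular it is transitive. If $U$ and $V$ are non-empty and both $AUVB$ and $AVUB$ are orders with the given root, then the root lies in $A$, and Thm.~\ref{theorem:asi} applies.


\section{\texttt{AllRoots}: Example}\label{appendix:example}

Take the path on the tensors $1,2,3,4$ with $d_{12}=2$, $d_{23}=5$, $d_{34}=3$, and no open legs, so that $(s_1,s_2,s_3,s_4)=(2,10,15,3)$. The initial scores are
\[
\rho(12)=\tfrac{3}{10},\quad
\rho(23)=-\tfrac{2}{15},\quad
\rho(34)=-\tfrac{2}{3},\quad
\rho(43)=\tfrac{2}{15},\quad
\rho(32)=-\tfrac{3}{10},\quad
\rho(21)=-\tfrac{1}{2}.
\]
The six rounds run as follows.
\begin{center}
\setlength{\tabcolsep}{12pt}
\begin{tabular}{clcl}
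\hline
Round & Removed list & Score & Appended to\\
\hline
1 & $(34)$ & $-2/3$ & $L_{\st3}$, $L_{23}$\\
2 & $(21)$ & $-1/2$ & $L_{\st2}$, $L_{32}$\\
3 & $(32,21)$ & $-1/3$ & $L_{\st3}$, $L_{43}$\\
4 & $(23,34)$ & $-2/9$ & $L_{\st2}$, $L_{12}$\\
5 & $(43,32,21)$ & $-2/27$ & $L_{\st4}$\\
6 & $(12,23,34)$ & $-1/28$ & $L_{\st1}$\\
\hline
\end{tabular}
\end{center}
Read as permutations of the tensors, the four final lists are $(1,2,3,4)$ and $(2,1,3,4)$, of cost $10+15+3=28$, and $(3,4,2,1)$ and $(4,3,2,1)$, of cost $15+10+2=27$. Every other order begins by contracting tensors $2$ and $3$, which alone costs $30$.

\end{document}
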